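# Polynomial-Time Bidding for Contextual First-Price Auctions with Any Budget under One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bidder with a hard budget in $T$ first-price auctions. The highest competing bid is an unknown linear function of a $d$-dimensional context plus noise of unknown law, and it is revealed only when the bidder loses. Fu, Jiang, Wang and Zhou (2026) obtained $\widetilde O(\sqrt T)$ regret for scalar contexts and for contexts on a monotone curve, under identifiability, visibility, margin and density conditions. We give an algorithm that runs in time polynomial in $d$ and $T$ and has regret $O(L\sqrt{dT}\log^2T)$. It requires only bounded data and an upper bound $L$ on the noise density. The bound holds for every context distribution, horizon and budget, and its dependence on $d$ and $T$ is optimal up to logarithmic factors. For arbitrary bounded noise, which may have atoms, a polynomial-time variant has regret $\widetilde O(\rho^{-1}d^{3/2}\sqrt T)$, where $\rho$ is the budget per round.

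## 1. Introduction

Display advertising is now sold largely through first-price auctions. An advertiser has to decide how far below her value to bid, and how to spread a fixed budget over many impressions. Both decisions depend on the competition, which varies with the impression and must be learned while bidding.

When only the winning bid is announced, a bidder sees her competition only after a loss. Fu et al. (2026) studied this problem with a linear contextual model and unknown noise. They estimate the model from a fixed high quantile of the noise. They assume that this quantile is never censored, that the density near it is bounded below, and that it identifies the coefficient. They name weaker assumptions, general high-dimensional contexts and adversarial contexts as open directions.

We address all three with a polynomial-time algorithm. The starting point is that a suitable quantile always exists. Consider the optimal bid of a fictitious bidder whose value exceeds all actual values. No actual bidder needs to bid above it, so good bidding does not censor it. Its optimality also forces the noise to have mass just below it. This one-sided growth is enough to learn it with convex losses.

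### 1.1. Problem formulation

The budget is $B=\rho T$ with $0<\rho\le1$. In round $t$ the bidder sees a context $x_t\in\mathbb R^d$ and a value $v_t$, and bids $b_t\in[0,v_t]$. The highest competing bid is
$$D_t=\langle\alpha,x_t\rangle+Z_t ,$$
where $\alpha$ and $G(z)=\mathbb P(Z_t\le z)$ are unknown. If $b_t>D_t$, she pays $b_t$, earns $v_t-b_t$, and does not see $D_t$. Otherwise she pays and earns nothing, and sees $D_t$.

Let $R(\pi)$ be the expected total reward of a nonanticipating policy $\pi$. Let $\mathrm{OPT}$ be the supremum of $R$ over policies that know the model and spend at most $B$ almost surely. Set $\operatorname{Regret}(\pi)=\mathrm{OPT}-R(\pi)$. Throughout, $T\ge2$, $\Lambda=\lceil\log_2T\rceil$, and $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1 (Boundedness and independence).** For a known $p\in[1,\infty]$, the coefficient $\alpha$ lies in the unit ball $\Theta$ of $\ell_p^d$ and each $x_t$ lies in the dual unit ball. Moreover $v_t\in[0,1]$, $|Z_t|\le1$ and $D_t\ge0$. The pairs $(x_t,v_t)$ are i.i.d. The $Z_t$ are i.i.d. and independent of these pairs.

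**Assumption 2 (Bounded density).** $G$ is $L$-Lipschitz for a known $L\ge1$.

**Discussion of the assumptions.** After rescaling, these conditions follow from the boundedness assumption and the density upper bound of Fu et al. We do not use their density lower bound or local smoothness. We also drop their Assumptions 3–6, on identifiability, visibility, the effective-value margin and the value density. Contexts may have singular covariance, and the value need not be a function of the context.

### 1.2. Main results and contributions

The main theorem of Fu et al. bounds regret by $C(1+1/\rho)\,\mathcal C_{\rm stat}\sqrt T\log T$, where $\mathcal C_{\rm stat}$ depends on the constants in their assumptions. Their sufficient horizon conditions require $T>10^{22}$. For contexts on a monotone curve they obtain $\widetilde O(d^{3/2}\sqrt T)$, using a generally nonconvex minimization in $d$ variables. We improve on this in three ways.

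1. **Optimal rate in polynomial time.** For general contexts, Algorithm 2 has regret $O(L\sqrt{dT}\log^2T)$ for every $T\ge2$ (Theorem 2). The order $\sqrt{dT}$ is necessary even with full feedback (Theorem 3). We know of no earlier polynomial-time algorithm with this rate under one-sided feedback, even without a budget.
2. **Every budget, and adversarial contexts.** The bound does not depend on $\rho$. It also holds for adversarial contexts and values, against bidders whose expected spending is at most $\rho$ in each round.
3. **Arbitrary noise in polynomial time.** Under Assumption 1 alone, a variant has regret $\widetilde O(\rho^{-1}d^{3/2}\sqrt T)$ (Proposition 1).

### 1.3. Related work

**Learning in repeated auctions.** Han, Weissman and Zhou (2025) obtain $\widetilde O(\sqrt T)$ regret under one-sided feedback with i.i.d. competing bids. They use monotonicity of the optimal bid, as we do. Cesa-Bianchi et al. (2017) introduce a hierarchy of learners for one-sided feedback, and Han et al. (2020) use chaining in first-price auctions with full feedback. Our network of learners builds on these two works.

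**Bidding with budgets.** Ai et al. (2022) and Wang et al. (2023) treat budgets under censoring when competition does not depend on a context. Our pacing rule is a dual method in the tradition of Balseiro and Gur (2019) and Balseiro, Lu and Mirrokni (2023).

**Contextual competition.** Badanidiyuru, Feng and Guruganesh (2023) obtain $\widetilde O(\sqrt{dT})$ regret with full feedback, log-concave noise and no budget. Wen, Han and Zhou (2025) also learn the bidder's values, and Hu et al. (2026) add a budget linear in $T$ to that model. Those two papers study full and win/loss feedback.

**Estimation and aggregation.** Quantile regression under censoring goes back to Powell (1986). Paes Leme, Podimata and Schneider (2022) query the centroid of a log-concave density in contextual search. Our estimator takes that form, with an optimistic drift similar to Zhang's (2022). Our aggregation rule combines Prod (Cesa-Bianchi, Mansour and Stoltz 2007), implicit exploration (Kocák et al. 2014), an exploration bonus (Auer et al. 2002) and fixed share (Herbster and Warmuth 1998).

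## 2. Quantile Estimation without a Visibility Condition

In round $t$ our policies compute a multiplier $a_t\in(0,1]$ and a finitely supported distribution $\nu_t$ on $\mathbb R$. They draw a *nominal bid* $\tilde b_t\sim\nu_t$ and submit its projection $b_t$ onto $[0,a_tv_t]$.

For every $b\ge\tilde b_t$, the indicator $\mathbf 1\{b>D_t\}$ is then observed. Indeed, a loss reveals $D_t$, while a win forces $b_t>0$ and hence $D_t<b_t\le\tilde b_t$.

Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything determined before $\tilde b_t$ and $Z_t$ are drawn, and call such quantities *predictable*. The two draws are conditionally independent. For a parameter $\varepsilon\in[1/T,1]$, write
$$F_t(b)=\mathbb P_t(D_t<b),\qquad P_t(b)=\nu_t((-\infty,b]),\qquad \beta_t(b)=\frac{\varepsilon}{P_t(b)+\varepsilon}.$$

**Key Property: An Anchor Quantile.** Let $z^\circ\in[-1,1]$ maximize $(4-z)G(z)$ over $\mathbb R$. It exists by upper semicontinuity. Put $u^\circ=G(z^\circ)$.

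**Lemma 1 (Anchor).** Under Assumption 1:

1. $u^\circ-G(z^\circ-s)\ge s/15$ for $0\le s\le4$.
2. $G(z^\circ+s)-u^\circ\le s$ for $s\ge0$.
3. $(q-z)G(z)\le(q-z^\circ)u^\circ$ whenever $q\le4$ and $z\ge z^\circ$.

*Proof.* Comparison with $z=1$ gives $u^\circ\ge3/5$. Comparison with $z^\circ-s$ gives $u^\circ-G(z^\circ-s)\ge u^\circ s/(4-z^\circ+s)\ge s/15$. Comparison with $z^\circ+s$ gives $(4-z^\circ)(G(z^\circ+s)-u^\circ)\le s$. For part 3, write $(q-z)G(z)=(4-z)G(z)-(4-q)G(z)$ and use $G(z)\ge u^\circ$. ∎

**The Estimator.** Put $\mathbf x_t=(x_t,1)$, $\mathcal W=\Theta\times[-1,1]$ and $w^\circ=(\alpha,z^\circ)$. The target is $m_t^\circ=\langle w^\circ,\mathbf x_t\rangle$. The estimator takes a guess $u$ of the scalar $u^\circ$, and Section 3 runs all guesses in parallel. The constants $\kappa,\eta>0$ below are absolute and sufficiently small.

> **Algorithm 1: Anchor Estimator**
>
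> 1. **Input:** $u\in[0,1]$ and a drift $\tau\in(0,\varepsilon]$. Let $f_1$ be the uniform density on $\mathcal W$.
> 2. In round $t$, let $\bar m_t$ and $\bar\sigma_t$ be the mean and standard deviation of $\langle w,\mathbf x_t\rangle$ under $f_t$. Put $s_t=\bar\sigma_t+\tau$. Compute $m_t$ and $\sigma_t$ satisfying
> $$\kappa s_t\le m_t-\bar m_t\le2\kappa s_t,\qquad s_t\le\sigma_t\le2s_t, \tag{1}$$
> and output $m_t$.
> 3. After the auction, keep $f_{t+1}=f_t$ if $P_t(m_t)<\varepsilon$. Otherwise put $O_t=\mathbf 1\{\tilde b_t\le m_t\}$, $\xi_t(w)=\langle w,\mathbf x_t\rangle-m_t$, and
> $$g_t=O_t\big(\mathbf 1\{m_t>D_t\}-u\big)\Big(1+\frac{\tau}{P_t(m_t)\sigma_t}\Big)+\tau,\qquad \ell_t(w)=g_t\xi_t(w)+\frac{O_t}{30}\,\xi_t(w)_+^2 .$$
> Set $f_{t+1}\propto f_te^{-\eta\ell_t}$.

Note that $m_t\in[-2,3]$. The quadratic term is one-sided because Lemma 1 gives growth on one side only. Overestimates are corrected by the drift $\tau$. Each $\ell_t$ is convex, so $f_t$ is log-concave. The one-sided term therefore still captures a constant fraction of the variance under $f_t$.

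**Error Bound.** Define
$$\Delta_t=m_t-m_t^\circ,\qquad \mathrm{err}_t=|\Delta_t|+(u^\circ-F_t(m_t))_+,\qquad \mathcal T=\{t:P_t(m_t)\ge\varepsilon\}.$$
The next result is proved in Appendix A.

**Theorem 1 (Estimation Error).** Suppose Assumption 1 holds and $|u-u^\circ|\le1/T$. There is an absolute constant $C_1\ge1$ such that, however the distributions $\nu_t$ are chosen,
$$\mathbb E\sum_{t\in\mathcal T}\mathrm{err}_t\le C_1\Big(\frac{d\log T}{\tau}+\tau\,\mathbb E\sum_{t\in\mathcal T}\frac1{P_t(m_t)}\Big).$$

The bidding algorithm pays for the last term, and for the rounds outside $\mathcal T$, through the inequalities
$$\varepsilon/P_t(m_t)\le2\beta_t(m_t)\quad(t\in\mathcal T),\qquad 1\le2\beta_t(m_t)\quad(t\notin\mathcal T). \tag{2}$$

## 3. Algorithm Design

**Pacing.** Let $\mathrm{pay}_t=b_t\mathbf 1\{b_t>D_t\}$. The multiplier is proportional to the unspent allowance, up to a cap:
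$$S_t=\rho t-\sum_{s<t}\mathrm{pay}_s,\qquad a_t=\min\{1,S_t/\sqrt T\},\qquad\lambda_t=1/a_t-1. \tag{3}$$
For a nominal bid $b\in\mathbb R$, define the Lagrangian payoff and its mean by
$$y_t(b)=(v_t-b/a_t)_+\mathbf 1\{b>D_t\}\in[0,1],\qquad r_t(b)=\mathbb E_ty_t(b),\qquad r_t^\star=\sup_br_t(b).$$
The realized reward equals $y_t(\tilde b_t)+\lambda_t\mathrm{pay}_t$. When a distribution appears as an argument of a function, we mean the average under that distribution.

**Aggregators.** An aggregator has $N$ experts and parameters $\omega\in(0,1]$ and $c\ge1$ with $\varepsilon c^2\le\omega$. Put $\gamma=\varepsilon/\omega$. Its weights $p_t(i)$ start uniform and change only in rounds where it is active. In such a round, expert $i$ proposes a bid distribution $\nu_t^i$, and the aggregator proposes $\bar\nu_t=\sum_ip_t(i)\nu_t^i$. After the auction it computes
$$\hat\delta_t(b,b')=\big(y_t(b)-y_t(b')\big)\frac{\mathbf 1\{\tilde b_t\le b\wedge b'\}}{P_t(b\wedge b')+\gamma}+c\big(\beta_t(b)-\beta_t(b')\big),$$
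$$p_{t+1}(i)=\Big(1-\frac1T\Big)p_t(i)\Big(1+\frac\gamma4\hat\delta_t(\nu_t^i,\bar\nu_t)\Big)+\frac1{NT}.$$
Here $P_t$ and $\beta_t$ always refer to the distribution $\nu_t$ that is actually played. The new weights form a probability vector, because $\hat\delta_t$ is antisymmetric and $\gamma|\hat\delta_t|/4\le1/2$.

**Guides and the network.** Let $\Gamma=\frac1T\mathbb Z\cap[-4,4]$. A *guide* supplies, in each round, an effective value $q_t\in\Gamma$ and a nondecreasing map $h_t:\Gamma\to\mathbb R$ from offsets to nominal bids.

Fix $W\ge1$ with
$$W/T\le\varepsilon\le1/(256\Lambda^2). \tag{4}$$
Let $K$ be the least integer with $W2^{-K}\le256\varepsilon\Lambda^2$, so that $0\le K\le\Lambda$. Put
$$\omega_k=\min\{1,W2^{-k}\},\qquad c_k=8\Lambda+4(K-k).$$

Each guide has one node $(k,Q,I)$ for every depth $0\le k\le K$ and every pair of nonempty intervals $Q,I\subseteq\Gamma$. The node is active when $q_t\in Q$.

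- A node of depth $K$ proposes the bid $h_t(\min I)$.
- A node of depth $k<K$ is an aggregator with parameters $(\omega_k,c_k-2)$. It has one expert for each choice of one or two nodes of depth $k+1$ whose value intervals partition $Q$ and whose offset intervals lie in $I$. The expert follows whichever of these nodes is active.

A top aggregator has parameters $(1,c_0+2)$. Its experts are the nodes $(0,\Gamma,I)$ of all guides, and its proposal is $\nu_t$. All these aggregators satisfy $\varepsilon c^2\le256\varepsilon\Lambda^2\le\omega$. Nodes are shared among their parents, so each guide's network has size polynomial in $T$.

> **Algorithm 2: Bidding with a Budget**
>
> 1. **Initialization.** Set $\varepsilon=L\sqrt{d/T}$, $\tau=\varepsilon/(C_1L)$ and $W=17L$. If $\varepsilon>1/(256\Lambda^2)$, bid zero throughout. Otherwise start one copy of Algorithm 1 for each $u\in\{0,1/T,\dots,1\}$.
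> 2. **Guides.** In round $t$, compute $a_t$ by (3). Each copy defines a guide: $q_t$ is $a_tv_t-m_t$ rounded down to $\Gamma$, and $h_t(z)=m_t+z$.
> 3. **Bid.** Compute $\nu_t$, draw $\tilde b_t\sim\nu_t$, and submit its projection onto $[0,a_tv_t]$.
> 4. **Update** every copy of Algorithm 1 and every active aggregator.

**Running time.** We count arithmetic operations on real numbers. The only step that needs comment is (1). We use the following consequence of Lovász and Vempala (2007). Suppose a convex body in $\mathbb R^n$ has a membership oracle and lies between centered balls of radii $1/M$ and $M$. Let $\psi$ be convex and $M$-Lipschitz on it, with an evaluation oracle. Then the density proportional to $e^{-\psi}$ can be sampled to total variation error $\zeta$ in time $\mathrm{poly}(n,M,1/\zeta)$.

This applies to $f_t$ with $M=\mathrm{poly}(d,T)$. Polynomially many samples give estimates $\hat m,\hat\sigma$ of $\bar m_t,\bar\sigma_t$ within $\kappa\tau/4$, in all rounds and copies, with probability at least $1-1/T$. Then $\sigma_t=\frac32(\hat\sigma+\tau)$ and $m_t=\hat m+\kappa\sigma_t$ satisfy (1). Couple this run with one that substitutes exact values after a failure. The regrets differ by $O(1)$, and budget feasibility does not rely on (1). We therefore assume (1) in the analysis.

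**Oracle offsets.** Put $\bar G(z)=G(z^\circ+z)$. For $q\in\Gamma$, let $\phi(q)$ be the smallest maximizer of $(q-z)\bar G(z)$ over $z\in\Gamma$, and let $U(q)$ be the maximum. Since $\bar G(-4)=0$, the offset $\phi(q)$ also maximizes $(q-z)_+\bar G(z)$.

**Lemma 2 (Ordering of oracle offsets).** The map $\phi$ is nondecreasing, and $\phi(q)\le0$ for $q\le3$.

*Proof.* Suppose $q<q'$ and $z=\phi(q)>z'=\phi(q')$. Then $(q-z)\bar G(z)>(q-z')\bar G(z')$. Adding $(q'-q)\bar G(z)\ge(q'-q)\bar G(z')$ contradicts the optimality of $z'$ at $q'$. The second claim is Lemma 1(3) applied to $q+z^\circ\le4$. ∎

## 4. Regret Analysis

The proof has three parts. Pacing reduces regret to Lagrangian regret. The network competes with the oracle offsets and earns an additional bonus. That bonus pays for the estimation error. The three lemmas below are proved in Appendix B.

**Lemma 3 (Pacing).** For $T\ge4$, rule (3) gives $\sum_{s\le t}\mathrm{pay}_s\le\rho t$ for all $t$, and $a_t\ge\rho/2$ for $t\ge\sqrt T$. Moreover, on every sample path,
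$$\sum_t\lambda_t(\rho-\mathrm{pay}_t)\le\sqrt T(3+\log T).$$

**Lemma 4 (Network bound).** Suppose (4) holds and there are at most $T^2$ guides. Fix a guide and a set $\mathcal I$ of consecutive rounds such that $\mathbf 1\{t\in\mathcal I\}$ is predictable. Let $\Psi:\Gamma\to[0,W)$ be nondecreasing, and let $e_t\ge0$ be predictable. Suppose that, for $t\in\mathcal I$ and all grid points $q\le q_t\le q'$ and $z,z'\in[\phi(q),\phi(q')]$,
$$\mathbb E_t\big|y_t(h_t(z))-y_t(h_t(z'))\big|\le\Psi(q')-\Psi(q)+e_t. \tag{5}$$
Then, with $b_t^\phi=h_t(\phi(q_t))$,
$$\mathbb E\sum_{t\in\mathcal I}\big[r_t(b_t^\phi)+8\Lambda\beta_t(b_t^\phi)-r_t(\nu_t)\big]\le C\Lambda^2\Big(\frac W\varepsilon+\varepsilon T\Big)+3\Lambda\,\mathbb E\sum_{t\in\mathcal I}e_t .$$

**Lemma 5 (Bounds uniform in the multiplier).** Under Assumptions 1 and 2, $\mathbb E_t|y_t(b)-y_t(b')|\le2L|b-b'|$ for all $b,b'$. Every guide of Algorithm 2 satisfies
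$$r_t^\star-r_t(b_t^\phi)\le4L|\Delta_t|+8L/T.$$

**Theorem 2 (Main Result).** Under Assumptions 1 and 2, Algorithm 2 runs in time $\mathrm{poly}(d,T)$ and never exceeds the budget. For all $d\ge1$, $T\ge2$ and $0<\rho\le1$,
$$\operatorname{Regret}\le CL\sqrt{dT}\,\log^2T .$$
The same bound holds when $(x_t,v_t)$ is chosen adversarially from the past, before $Z_t$ is drawn. In that case the benchmark is any sequence of predictable bid distributions whose conditional expected payment is at most $\rho$ in each round.

*Proof.* If the algorithm bids zero throughout, its regret is at most $T\le256\varepsilon\Lambda^2T$, which is within the bound. Otherwise $\sqrt T\ge256$ and (4) holds. Lemma 3 gives budget feasibility.

**Relaxed benchmark.** For $a\in(0,1]$, let
$$\mathcal D(a)=\mathbb E\sup_b(v_1-b/a)_+F_1(b)+(1/a-1)\rho .$$
Adding $(1/a-1)$ times the unspent budget to the reward of a feasible policy shows that $\mathrm{OPT}\le T\mathcal D(a)$. In the i.i.d. case $a_t$ is independent of $(x_t,v_t)$, so
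$$\mathrm{OPT}\le\sum_t\mathbb E\mathcal D(a_t)=\mathbb E\sum_t(r_t^\star+\lambda_t\rho).$$
In the adversarial case, the benchmark's conditional expected reward in round $t$ is at most $r_t^\star+\lambda_t\rho$ directly. In both cases Lemma 3 gives
$$\operatorname{Regret}\le\mathbb E\sum_t\big(r_t^\star-r_t(\nu_t)\big)+\sqrt T(3+\log T). \tag{6}$$
No other step uses that the pairs $(x_t,v_t)$ are i.i.d.

**Comparison with the oracle offsets.** Fix a guide with $|u-u^\circ|\le1/T$. By Lemma 5, condition (5) holds with $\Psi=2L(\phi+4)<W$ and $e_t=0$. Since $q_t\le3$, Lemma 2 gives $b_t^\phi\le m_t$. Hence $\beta_t(b_t^\phi)\ge\beta_t(m_t)$, and Lemma 4 yields
$$\mathbb E\sum_t\big(r_t^\star-r_t(\nu_t)\big)\le C\Lambda^2\Big(\frac L\varepsilon+\varepsilon T\Big)+\mathbb E\sum_t\big[r_t^\star-r_t(b_t^\phi)-8\beta_t(m_t)\big]. \tag{7}$$

**Paying for estimation.** For $t\notin\mathcal T$, the last summand is nonpositive by (2). For the other rounds, Lemma 5, Theorem 1 and the choice of $\tau$ give
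$$\mathbb E\sum_{t\in\mathcal T}\big(r_t^\star-r_t(b_t^\phi)\big)\le8L+\frac{4C_1^2L^2d\log T}{\varepsilon}+4\,\mathbb E\sum_{t\in\mathcal T}\frac{\varepsilon}{P_t(m_t)} .$$
By (2), the bonus in (7) cancels the final term. Thus (7) is at most $C\Lambda^2(L^2d/\varepsilon+\varepsilon T)$. Substituting $\varepsilon=L\sqrt{d/T}$ and applying (6) completes the proof. ∎

## 5. Extension to Arbitrary Noise

If the noise has an atom, an arbitrarily small underestimate can forfeit a constant payoff. We therefore measure offsets from an upper bound on $m_t^\circ$. Bids are capped at $m_t$, so that the anchor remains observable.

For each copy of Algorithm 1, start from $A_1=(d+1)\,\mathrm{Id}$ and put $\chi_t=\|\mathbf x_t\|_{A_t^{-1}}$. Define
$$A_{t+1}=A_t+\mathbf 1\{t\in\mathcal T\}\frac{\mathbf x_t\mathbf x_t^\top}{\chi_t},\qquad \hat w_t=A_t^{-1}\sum_{s<t,\ s\in\mathcal T}\frac{m_s\mathbf x_s}{\chi_s}.$$
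This weighting is a form of online $\ell_1$ Lewis weights (see Woodruff and Yasuda 2023). The copy now supplies one guide for each $j=1,\dots,\Lambda+3$. These guides use the same $q_t$ as before, and
$$m^+_{t,j}=\langle\hat w_t,\mathbf x_t\rangle+2^j\chi_t,\qquad h_t(z)=\min\{m_t,\ m_{t,j}^++z\}.$$
Run Algorithm 2 with these guides and with
$$M=d\Lambda/\rho,\qquad\varepsilon=M\sqrt{d/T},\qquad\tau=\varepsilon/(C_1C_2M),\qquad W=69/\rho,$$
where $C_2\ge1$ is the absolute constant of Appendix C.

**Proposition 1 (Arbitrary noise).** Under Assumption 1 alone, this algorithm runs in time $\mathrm{poly}(d,T)$, never exceeds the budget, and has regret at most $C\rho^{-1}d^{3/2}\sqrt T\log^4T$. The same bound holds in the adversarial setting of Theorem 2.

## 6. Lower Bound

**Theorem 3 (Lower Bound).** Let $0<\rho\le1$. Suppose either $p=\infty$ and $d\le T$, or $p=2$ and $d\le\sqrt T$. There is a family of instances satisfying Assumptions 1 and 2 with $L\le C/\rho$ on which every budget-feasible policy has worst-case regret at least
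$$c\sqrt{dT}-20\sqrt T\,\mathbf 1\{\rho<1/2\},$$
where $c>0$ is an absolute constant. This holds even if $G$ is known and every $D_t$ is revealed.

Thus Theorem 2 has the optimal order in $(d,T)$, up to logarithms, when $\rho\ge1/2$. The same is true for each smaller fixed $\rho$ once $d$ exceeds an absolute constant. The proof, in Appendix D, uses Assouad's method.

## 7. Conclusion

A bounded noise density suffices for polynomial-time bidding with $\widetilde O(\sqrt{dT})$ regret under one-sided feedback, uniformly over budgets. The quantile needed for estimation comes from the optimality of bids, so its visibility need not be assumed.

**Limitations and Extensions.** For a fixed scalar instance meeting all the assumptions of Fu et al., our bound has one more factor of $\log T$ than theirs. Our constants and the degree of the running time are large, and we make no claim of practicality. We have not shown that the factor $L$ is necessary for efficient algorithms, or determined the best dependence on $\rho$ at fixed $L$. We also leave open whether $d^{3/2}$ in Proposition 1 can be reduced to $\sqrt d$ in polynomial time.

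## Appendix A. Proofs for Section 2

We use three standard facts about log-concave laws (Lovász and Vempala 2007, Section 5). Linear images of log-concave laws are log-concave. A real log-concave variable $Y$ with mean $\bar m$ and standard deviation $\bar\sigma$ has density at most $1/\bar\sigma$. It also satisfies $\mathbb P(|Y-\bar m|>k\bar\sigma)\le e^{1-k}$ for $k\ge0$.

The density bound gives $\mathbb E|Y-\bar m|\ge\bar\sigma/4$, and therefore
$$\mathbb E(Y-\bar m)_+^2\ge\big(\tfrac12\mathbb E|Y-\bar m|\big)^2\ge\bar\sigma^2/64. \tag{8}$$

*Proof of Theorem 1.* For $t\in\mathcal T$, define
$$\Pi_t=-\ell_t(w^\circ)-\eta^{-1}\log\mathbb E_{f_t}e^{-\eta\ell_t}.$$
We bound $\sum_t\Pi_t$ from above and each $\mathbb E_t\Pi_t$ from below.

**Upper bound on the sum.** The product of the normalizers $\mathbb E_{f_t}e^{-\eta\ell_t}$ equals $\mathbb E_{f_1}\exp(-\eta\sum_{t\in\mathcal T}\ell_t)$. As a function of $\xi_t\in[-5,5]$, each $\ell_t$ has slope at most $3+1/\varepsilon\le4T$ in absolute value.

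The set $(1-T^{-2})w^\circ+T^{-2}\mathcal W$ has $f_1$-mass $T^{-2(d+1)}$. On this set, $\sum_t\ell_t$ exceeds its value at $w^\circ$ by at most $16$. Hence
$$\sum_{t\in\mathcal T}\Pi_t\le16+2\eta^{-1}(d+1)\log T. \tag{9}$$

**The normalizer in one round.** Fix $t\in\mathcal T$ and drop the subscript. Write $P=P_t(m_t)\ge\tau$ and $o=m-\bar m\in[\kappa s,2\kappa s]$. We have
$$|\ell|\le\Big(2O+\tau+\frac{O\tau}{Ps}\Big)|\xi|\le15+\frac{|\xi|}s .$$
For $\eta\le1/2$, the tail bound then gives $\mathbb E_f[\xi^2e^{\eta|\ell|}]\le Cs^2$. Using $e^{-x}\le1-x+x^2e^{|x|}$ and $s\le3$, we obtain
$$-\eta^{-1}\log\mathbb E_fe^{-\eta\ell}\ge\mathbb E_f\ell-C\eta\big(Os^2+\tau^2+O\tau^2/P^2\big).$$
Also $\mathbb E_f\xi=-o$. By (8) and the inequality $(x-o)_+^2\ge x_+^2/2-o^2$, for small $\kappa$,
$$\mathbb E_f\xi_+^2\ge\bar\sigma^2/128-4\kappa^2s^2\ge s^2/512-\tau^2 .$$

Put $\delta=F_t(m_t)-u^\circ$, $\Delta^-=(-\Delta)_+$ and $c'=1/(30\cdot1024)$. Conditional independence gives $\mathbb E_tO=P$ and
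$$\mathbb E_tg=(P+\tau/\sigma)(F_t(m_t)-u)+\tau .$$
Replacing $u$ by $u^\circ$ changes this by at most $2/T$. For a sufficiently small absolute $\eta$, it follows that
$$\mathbb E_t\Pi_t\ge\Big[\Big(P+\frac\tau\sigma\Big)\delta+\tau\Big](\Delta-o)-\frac P{30}(\Delta^-)^2+c'Ps^2-\frac{C\tau^2}P-\frac CT . \tag{10}$$
Take $\kappa$ small enough that $4\kappa^2\le c'/2$.

**Underestimates.** If $\Delta\le0$, Lemma 1(1) gives $\delta\le-\Delta^-/15$. Since $o/\sigma\ge\kappa/2$, the first three terms of (10) total at least
$$\frac P{30}(\Delta^-)^2-\tau\Delta^-+\frac\kappa2\tau|\delta|+c'Ps^2-\tau s\ \ge\ \tau|\Delta|+\frac\kappa2\tau|\delta|-\frac{C\tau^2}P .$$
The last step completes the squares in $\Delta^-$ and $s$.

**Overestimates.** If $\Delta>0$, Lemma 1(2) gives $0\le\delta\le\Delta$. Hence $\delta(\Delta-o)\ge-o^2$, and the same three terms total at least
$$\tau\Delta+(c'-4\kappa^2)Ps^2-2\tau s\ \ge\ \tau\Delta-C\tau^2/P .$$

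In both cases $\mathbb E_t\Pi_t\ge\frac\kappa2\tau\,\mathrm{err}_t-C\tau^2/P-C/T$. Membership in $\mathcal T$ is predictable, so summing and applying (9) proves the theorem. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 3

Put $H=\sqrt T\ge2$. Since $\mathrm{pay}_t\le a_t\le S_t/H$, we have
$$S_1=\rho,\qquad S_{t+1}\ge(1-1/H)S_t+\rho .$$
Thus $S_t-\mathrm{pay}_t>0$, which is the budget claim. Also $S_t\ge\rho H(1-(1-1/H)^t)\ge\rho H/2$ for $t\ge H$, which bounds $a_t$.

Let $\Phi$ be an antiderivative of the nonincreasing function $\lambda(S)=(H/S-1)_+$, so that $\lambda_t=\lambda(S_t)$. For $t\ge2$,
$$\lambda_t\rho\le\Phi(S_t)-\Phi(S_{t-1}-\mathrm{pay}_{t-1}).$$
For every $t$,
$$-\lambda_t\mathrm{pay}_t\le\Phi(S_t-\mathrm{pay}_t)-\Phi(S_t)+\frac{H\,\mathrm{pay}_t^2}{S_t(S_t-\mathrm{pay}_t)},$$
and the last term is at most $2/H$. Summing and using $\lambda_1\rho\le H$ gives the bound
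$$H+\Phi(\rho T)-\Phi(\rho)+2T/H\le H(3+\log T).\qquad∎$$

### B.2. An auxiliary lemma for one aggregator

Write $r_t^{[c]}=r_t+c\beta_t$.

**Lemma 6 (Aggregation).** Let $\mathcal I$ and $e_t$ be predictable as in Lemma 4. Suppose that, in each active round $t\in\mathcal I$, any two bids proposed by the aggregator's experts satisfy $\mathbb E_t|y_t(b)-y_t(b')|\le\omega+e_t$. Then for each expert $i$, with sums over those rounds,
$$\mathbb E\sum_t\big[r_t^{[c-2]}(\nu_t^i)-r_t^{[c+2]}(\bar\nu_t)\big]\le\frac{4\omega}\varepsilon\big(\log(NT)+2\big)+2\,\mathbb E\sum_te_t .$$

*Proof.* Every weight lies in $[1/(NT),1]$. Take logarithms of the update and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. On every sample path,
$$\sum_t\Big[\hat\delta_t(\nu_t^i,\bar\nu_t)-\frac\gamma4\hat\delta_t(\nu_t^i,\bar\nu_t)^2\Big]\le\frac4\gamma\big(\log(NT)+2\big). \tag{11}$$

Fix proposed bids $b,b'$. Put $P=P_t(b\wedge b')$ and $\beta=\beta_t(b\wedge b')$, so that $\beta\le\beta_t(b)+\beta_t(b')$. Since $\omega\gamma=\varepsilon\le\gamma$,
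$$(\omega+e_t)\frac{\gamma}{P+\gamma}\le\beta+e_t .$$
The left side bounds the bias of $\hat\delta_t(b,b')$ as an estimate of $r_t^{[c]}(b)-r_t^{[c]}(b')$. Using $\gamma c^2\le1$, we also have
$$\frac\gamma4\mathbb E_t\hat\delta_t(b,b')^2\le\frac\gamma2\Big[\frac{\omega+e_t}{P+\gamma}+c^2\beta^2\Big]\le\beta+\frac{e_t}2 .$$
Therefore
$$\mathbb E_t\Big[\hat\delta_t(b,b')-\frac\gamma4\hat\delta_t(b,b')^2\Big]\ge r_t^{[c-2]}(b)-r_t^{[c+2]}(b')-2e_t .$$
Average over $b\sim\nu_t^i$ and $b'\sim\bar\nu_t$, apply Jensen's inequality to the square, and use (11). ∎

### B.3. Proof of Lemma 4

The *cells* of depth $k$ are the nonempty level sets of $q\mapsto\lfloor2^k\Psi(q)/W\rfloor$. They are intervals, there are at most $2^k$ of them, and each is a union of one or two cells of depth $k+1$.

Attach to the cell $[q,q']$ the node $(k,[q,q'],[\phi(q),\phi(q')])$. Since $\phi$ is nondecreasing, the nodes attached to its subcells form one of this node's experts. Let $\nu_t^{(k)}$ be the proposal of the node attached to the depth-$k$ cell that contains $q_t$.

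All experts of an attached node use offsets in $[\phi(q),\phi(q')]$. By (5), Lemma 6 therefore applies with $\omega=\omega_k$. Every aggregator has $\log(NT)\le C\Lambda$, and $2^k\omega_k\le W$. Summing over the cells of depth $k<K$ gives
$$\mathbb E\sum_{t\in\mathcal I}\big[r_t^{[c_{k+1}]}(\nu_t^{(k+1)})-r_t^{[c_k]}(\nu_t^{(k)})\big]\le\frac{CW\Lambda}\varepsilon+2\,\mathbb E\sum_{t\in\mathcal I}e_t .$$
For the top aggregator, Lemma 6 applies with $\omega=1$ and no error term:
$$\mathbb E\sum_{t\in\mathcal I}\big[r_t^{[c_0]}(\nu_t^{(0)})-r_t^{[c_0+4]}(\nu_t)\big]\le C\Lambda/\varepsilon .$$
The attached node of depth $K$ bids at most $b_t^\phi$, and $\beta_t$ is nonincreasing. Since $c_K=8\Lambda$, condition (5) gives
$$r_t^{[8\Lambda]}(b_t^\phi)-r_t^{[c_K]}(\nu_t^{(K)})\le256\varepsilon\Lambda^2+e_t .$$
Finally, ordering the atoms of $\nu_t$ and comparing with an integral gives
$$\beta_t(\nu_t)\le\int_0^1\frac{\varepsilon\,dx}{x+\varepsilon}\le C\varepsilon\Lambda .$$
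Add the first three bounds, over all depths and rounds, so that the intermediate terms telescope. The last bound, with $c_0+4\le16\Lambda$ and $2K+1\le3\Lambda$, then gives the claim. ∎

### B.4. Proof of Lemma 5

Drop the subscript $t$. Since $D\ge0$, we have $F(a)\le La$. For $b<b'$,
$$|y(b)-y(b')|\le\mathbf 1\{b\le D<b'\}+\frac{b'-b}{a}\,\mathbf 1\{D<a\}.$$
Indeed, if both bids win and their payoffs differ, then $D<b<av\le a$. Taking expectations proves the first claim. In particular, $r$ is $2L$-Lipschitz.

For the second claim, put $m'=av-q_t\in[m,m+1/T)$ and $\Delta'=m'-m^\circ$. If $|\Delta'|\ge a$, then $r^\star\le F(a)\le L|\Delta'|$, which suffices.

Otherwise define $\hat r(b)=(v-b/a)_+F(b-\Delta')$. Both $r$ and $\hat r$ vanish for $b\le-a$. For $b>-a$, the factor $(v-b/a)_+$ is at most $2$. Hence $|\hat r-r|\le2L|\Delta'|$ everywhere.

Now $\hat r(m'+z)=(q_t-z)_+\bar G(z)/a$, which $\phi(q_t)$ maximizes over $\Gamma$. Every bid in $[0,1]$ is within $1/T$ of the set $m'+\Gamma$. Therefore
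$$r(m'+\phi(q_t))\ge r^\star-4L|\Delta'|-2L/T .$$
Replacing $m'$ by $m$ costs at most $2L/T$, and $|\Delta'|\le|\Delta|+1/T$. ∎

## Appendix C. Proof of Proposition 1

The case of zero bids is handled as in Theorem 2. Otherwise (4) holds and $d\le T$. Feasibility and running time follow as before. Fix a copy of Algorithm 1 with $|u-u^\circ|\le1/T$.

**An upper bound on the anchor.** Both $\|\mathbf x_t\|_2$ and $\|w^\circ\|_2$ are at most $\sqrt{d+1}$. Thus $\chi_t\le1$ and $\|w^\circ\|_{A_1}\le d+1$.

Since $\chi_t\ge\|\mathbf x_t\|_2/\sqrt{\lambda_{\max}(A_t)}$, each update raises $\sqrt{\lambda_{\max}(A_t)}$ by at most $\sqrt{d+1}$. Each update also multiplies $\det A_t$ by $1+\chi_t$. Comparing determinants gives
$$\sum_{t\in\mathcal T}\chi_t\le4(d+1)\log(1+T). \tag{12}$$
Next, with sums over $s<t$ in $\mathcal T$,
$$A_t(\hat w_t-w^\circ)=-A_1w^\circ+\sum_s\Delta_s\mathbf x_s/\chi_s .$$
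Since $\|\mathbf x_s\|_{A_t^{-1}}\le\chi_s$, it follows that
$$|\langle\hat w_t,\mathbf x_t\rangle-m_t^\circ|\le\chi_tJ_t,\qquad J_t:=d+1+\sum_s|\Delta_s|\le7T .$$
The sets $\mathcal I_j=\{t:2^{j-1}\le J_t<2^j\}$, for $j\le\Lambda+3$, partition the rounds into predictable intervals. For $t\in\mathcal I_j$ we analyze guide $j$, for which
$$0<\theta_t:=m_{t,j}^+-m_t^\circ\le3J_t\chi_t. \tag{13}$$

**Verification of (5).** Put $b_0=m_t^\circ+\phi(q_t)$, so that $b_0\le m_t^\circ$ by Lemma 2. Let
$$y^0=(v_t-b_0/a_t)_+\mathbf 1\{D_t\le b_0\}\in[0,1].$$
Since $|a_tv_t-m_t^\circ-q_t|\le|\Delta_t|+1/T$, we have $a_t\mathbb E_ty^0\ge U(q_t)-|\Delta_t|-1/T$. For any bid $b\in[0,1]$, rounding $b-m_t^\circ$ up to $\Gamma$ gives $a_tr_t(b)\le U(q_t)+|\Delta_t|+2/T$. Therefore
$$r_t^\star-\mathbb E_ty^0\le\zeta_t:=(2|\Delta_t|+3/T)/a_t .$$

For every $b$, this implies
$$\mathbb E_t|y_t(b)-y^0|\le2\,\mathbb E_t(y^0-y_t(b))_++\zeta_t .$$
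We also have the pointwise bound
$$(y^0-y_t(b))_+\le(b-b_0)_+/a_t+\mathbf 1\{b\le D_t\le b_0\}.$$

Take $q\le q_t\le q'$ and $b=h_t(z)$ with $z\in[\phi(q),\phi(q')]$. Then $b-b_0\le\theta_t+\phi(q')-\phi(q)$. To bound the probability that $b\le D_t\le b_0$, there are two cases.

- If $b=m_t$, it is at most $(u^\circ-F_t(m_t))_+$, because $b_0\le m_t^\circ$.
- Otherwise $b>m_t^\circ+\phi(q)$ by (13), so it is at most $\bar G(\phi(q'))-\bar G(\phi(q))$.

By Lemma 3, $a_t\ge\rho/2$ for $t\ge\sqrt T$. For these rounds, the triangle inequality gives (5) with
$$\Psi(q)=\frac8\rho\big(\phi(q)+4\big)+4\bar G(\phi(q))<W,\qquad e_t=\min\Big\{1,\frac{12}\rho\Big(\theta_t+\mathrm{err}_t+\frac1T\Big)\Big\}.$$
For $t<\sqrt T$, take $e_t=1$. The same bounds with $q=q'=q_t$ give $r_t^\star-r_t(b_t^\phi)\le e_t$.

**Summation.** Apply Lemma 4 on each $\mathcal I_j$, and use $b_t^\phi\le m_t$:
$$\mathbb E\sum_t\big(r_t^\star-r_t(\nu_t)\big)\le C\Lambda^3\Big(\frac W\varepsilon+\varepsilon T\Big)+4\Lambda\,\mathbb E\sum_t\big[e_t-2\beta_t(m_t)\big].$$
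The summands with $t\notin\mathcal T$ are nonpositive by (2). By (12) and (13), there is an absolute constant $C_2\ge1$ such that
$$\sum_{t\in\mathcal T}e_t\le\sqrt T+C_2M\Big(d+\sum_{t\in\mathcal T}\mathrm{err}_t\Big).$$
Theorem 1, the choice of $\tau$, and (2) now give
$$\mathbb E\sum_t\big[e_t-2\beta_t(m_t)\big]\le\sqrt T+CM^2d\Lambda/\varepsilon .$$
With $\varepsilon=M\sqrt{d/T}$, inequality (6) bounds the regret by $CM\Lambda^3\sqrt{dT}$, as claimed. ∎

## Appendix D. Proof of Theorem 3

**Two optimal bids.** Fix a density with a smooth square root that puts mass $1/2$ on each of $[0.1,0.2]$ and $[0.4,0.5]$. Let $G_0$ be its distribution function. Let $U_1(v)$ and $U_2(v)$ be the maxima of $(v-z)G_0(z)$ over the first and second intervals.

We have $U_1(0.4)>U_2(0.4)$ and $U_1(1)\le0.45<0.5\le U_2(1)$. So for some $v\in(0.4,1)$ the two maxima share a value $U_0$, which is also the global maximum. Let $z_1,z_2$ be the maximizers and $u_i=G_0(z_i)$. Then $u_1\le1/2$. Also $(v-0.4)u_2\ge U_0\ge(v-0.2)/2$, which gives $u_2\ge2/3$.

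**The instances.** Let $\delta=c_*\sqrt{d/T}$ for a small constant $c_*\le0.05$. Put
$$\bar c=\tfrac12\big[(z_1+\delta)u_1+(z_2-\delta)u_2\big]\le\tfrac12,\qquad a=\min\{1,\rho/\bar c\}\ge\rho,\qquad\lambda=1/a-1 .$$
Take $v_t=v$, $Z_t/a\sim G_0$, and $x_t$ uniform on the $2d$ signed coordinate vectors. Let $\alpha=a\delta\varsigma$, with $\varsigma$ uniform on $\{\pm1\}^d$. Under the stated conditions on $d$, both assumptions hold with $L\le C/\rho$.

**The benchmark.** Consider the rule that bids $a(z_1+\delta)$ when $\langle\varsigma,x_t\rangle=1$, and $a(z_2-\delta)$ otherwise. It spends $a\bar c\le\rho$ per round on average, and $\lambda(\rho-a\bar c)=0$. Its expected reward per round is
$$U_0+\delta(u_2-u_1)/2+\lambda\rho\ \ge\ U_0+\delta/12+\lambda\rho .$$
If $\rho\ge1/2$, the rule is budget-feasible. Otherwise stop it once less than $a$ remains. The payments skipped total at most $(\sum_t\mathrm{pay}_t-B+a)_+$, where the sum refers to the unstopped rule. This has mean at most $a(\sqrt T+1)$. Each win costs at least $a/10$ and earns at most $1$. Hence
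$$\mathrm{OPT}\ge T(U_0+\delta/12)+\lambda B-20\sqrt T\,\mathbf 1\{\rho<1/2\}. \tag{14}$$

**Any policy.** Put $\varphi_\pm(s)=(v-s)_+G_0(s\mp\delta)$ for $s\ge0$. A budget-feasible policy earns at most
$$\lambda B+\sum_t\mathbb E\,\varphi_{\pm}(b_t/a),$$
where the sign is that of $\langle\varsigma,x_t\rangle$. Smoothness of $G_0$ gives
$$\tfrac12(\varphi_++\varphi_-)\le U_0+C\delta^2,\qquad|\varphi_+-\varphi_-|\le C\delta .$$

Condition on $x_t$ and on all coordinates of $\varsigma$ except the one that $x_t$ selects. An earlier round selects this coordinate with probability $1/d$. The two possible laws of an earlier pair $(x_s,D_s)$ therefore have squared Hellinger distance at most $C\delta^2/d$.

By subadditivity of squared Hellinger distance and data processing, the two laws of $b_t$ are within total variation $C\delta\sqrt{T/d}$. Averaged over $\varsigma$, the policy's reward is thus at most
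$$\lambda B+T\big(U_0+C\delta^2\sqrt{T/d}\big).$$
Subtracting this from (14) shows that the average regret is at least
$$(c_*/12-Cc_*^2)\sqrt{dT}-20\sqrt T\,\mathbf 1\{\rho<1/2\}.$$
A sufficiently small $c_*$ completes the proof. ∎
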